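# Graded Designs and Elimination for Polynomial-Time Corruption Robustness in Linear and Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for linear contextual bandits whose regret has the optimal worst-case dependence, up to logarithms, on an unknown amount $C$ of reward corruption. In each of $T$ rounds, an adversary offers $K$ actions in $\mathbb R^d$ and corrupts their rewards before the learner chooses. Against an adaptive adversary our regret is $\tilde O(\sqrt{dT\min\{d,K\}}+\sqrt d\,C)$. Against an oblivious one it is $\tilde O(\sqrt{dT\ln K}+\sqrt d\,C)$. Earlier efficient algorithms for changing action sets pay at least $dC$, or a term that can be as large as $\sqrt{dTC}$. Our bounds depend on the dimension only through the information gain $\gamma_T$, so they also give regret $\tilde O(\sqrt{\gamma_TT\ln K}+\sqrt{\gamma_T}\,C)$ for kernel contextual bandits with an oblivious adversary. The main tool is a new experimental design, which splits any action set among logarithmically many estimators so that each samples evenly relative to its own uncertainty.

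## 1 Introduction

In a linear contextual bandit, a learner repeatedly receives a set of actions described by feature vectors, plays one, and observes its reward. The expected reward is an unknown linear function of the features, and the learner tries to do almost as well as the best action of each round. The model is widely used in recommendation and advertising, in part because its algorithms need little more than least squares.

Real rewards follow such a model only approximately. As a first example, click fraud can make the feedback arbitrary in a small number of rounds. As a second, the features may describe most users well and a few of them poorly. In both cases the natural measure of the deviation is its sum $C$ over the rounds, and the learner does not know this sum.

We study how much regret an efficient learner must pay per unit of $C$. For a fixed action set the answer is $\sqrt d$, and it is attained by sampling from an optimal design. That method relies on the same actions being available throughout a phase. When action sets change arbitrarily, the best coefficient attained by a published efficient algorithm is $d$. We close this gap.

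## 2 Related Work and our Contribution

Write $\epsilon_t$ for the largest deviation from the linear model in round $t$, so that $C=\sum_t\epsilon_t$. This is the measure of Lykouris et al. (2018), called *weak corruption* by Liu et al. (2024). Efficient algorithms for arbitrary action sets fall into two groups.

The first group down-weights uncertain observations. He et al. (2022) obtain regret $\tilde O(d\sqrt T+dC)$ for known $C$, and the model selection method of Wei et al. (2022) removes the need to know $C$. The bound of He et al. holds even when the adversary sees the current action, and in that model the coefficient $d$ is necessary (Bogunovic et al., 2021). Recent work on corruption treats heavy tails (Tani and Futami, 2026), generalized linear rewards (Kim et al., 2026) and adversarial parameters (Di and Gu, 2026). It does not give the coefficient $\sqrt d$ for changing action sets.

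The second group targets misspecification. Foster et al. (2020) obtain $\tilde O(d\sqrt T+(dT\sum_t\epsilon_t^2)^{1/2})$. Takemura et al. (2021) obtain $\tilde O(\sqrt{dT\ln K}+\sqrt d\,T\max_t\epsilon_t)$. Here the coefficient is right, but the measure of deviation is larger than $C$. If $\sqrt T$ rounds are fully corrupted, these additive terms are at least $\sqrt d\,T^{3/4}$, whereas $\sqrt d\,C=\sqrt{dT}$.

For a fixed action set, Liu et al. (2024) prove the optimal bound $\tilde O(d\sqrt T+\sqrt d\,C)$ and show that deterministic algorithms must pay $dC$. For i.i.d. and Markovian contexts, reductions to a fixed action set give $\tilde O(d\sqrt T+d^{3/2}C)$ (Hanna et al., 2023; Buyukkalayci et al., 2026). For kernel bandits on a fixed domain, Bogunovic et al. (2022) obtain the additive term $\gamma_T^{3/2}C$, with known $C$ and an adversary who sees the action. Bogunovic and Krause (2021) obtain $\sqrt{\gamma_T}\,T\max_t\epsilon_t$ under misspecification.

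We obtain the coefficient $\sqrt d$, or $\sqrt{\gamma_T}$, in polynomial time, for arbitrary action sets and unknown $C$. Against an oblivious adversary we also retain, up to logarithms, the uncorrupted rates $\sqrt{dT}$ and $\sqrt{\gamma_TT}$ of Chu et al. (2011) and Valko et al. (2013).

Several ingredients are borrowed:

- Layered action elimination and its independence argument are due to Auer (2002).
- Our weights are a matrix version of those of He et al. (2022).
- Random sampling from a design to limit bias is used by Liu et al. (2024).
- From Pacchiano et al. (2020) we take the ordered elimination of learners with candidate bounds, each evaluated on all rounds but played only on a random subset. Our test compares predictions pairwise, as in Lepski (1990).

The new ingredients are the design of Lemma 5.2 and the estimator built on it. They can be viewed as an online, algorithmic counterpart of the theorem of Kadec and Snobar (1971) that every $d$-dimensional subspace of a normed space admits a projection of norm at most $\sqrt d$.

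### 2.1 Content of the paper

Section 3 defines the problem and Section 4 describes the algorithm. Section 5 proves a general regret bound. Section 6 specializes it to linear and kernel bandits and discusses optimality. The concentration arguments are in the appendices.

## 3 Setup and Assumptions

Let $T,K\ge2$. In round $t$ the adversary chooses a nonempty set $A_t$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. For each $a\in A_t$ it also chooses a reward distribution on $[-1,1]$, with mean $f_t(a)$. The learner sees $A_t$, plays $a_t\in A_t$ and observes a reward drawn from the corresponding distribution.

**Adversaries.** An *adaptive* adversary may use everything that happened before round $t$. An *oblivious* adversary fixes all action sets and reward distributions in advance.

**Corruption and regret.** Fix $S\ge1$. A vector $\theta$ is *admissible* if $\|\theta\|\le S$ and $|\langle a,\theta\rangle|\le1$ for all $a\in\bigcup_tA_t$. For such $\theta$, let
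$$
\epsilon_t=\max_{a\in A_t}|f_t(a)-\langle a,\theta\rangle|,\qquad C(\theta)=\sum_{t=1}^T\epsilon_t,\qquad \mathsf{Reg}(\theta)=\sum_{t=1}^T\max_{a\in A_t}\langle a-a_t,\theta\rangle .
$$

**Effective dimension.** For a distribution $\nu$ on actions, let $\Sigma_\nu=\sum_a\nu(a)aa^\top$. The learner knows a number $D\in\{1,2,4,\dots\}$ such that, almost surely,
$$
\ln\det(I+T\Sigma_\nu)\le D\quad\text{for every distribution $\nu$ on }\textstyle\bigcup_tA_t. \tag{1}
$$
One can always take $D\le2d\ln(1+T)$. We call $\mathcal R=\{1,2,4,\dots,D\}$ the set of *ranks* and put $m=|\mathcal R|$.

**Notation.** We write $\|x\|_W^2=x^\top Wx$, and $\Sigma^+$ for the pseudoinverse. The symbol $\tilde O$ hides powers of $\ln(T/\delta)$. Running times count operations on real numbers, with an eigendecomposition costing $O(d^3)$.

**Problem statement.** The learner knows $T,K,S,D$, a confidence level $\delta\in(0,1)$ and the type of adversary. It must run in polynomial time and control $\mathsf{Reg}(\theta)$ without any information about $C(\theta)$.

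## 4 Graded Designs and Elimination

We start with an informal account. Take a weighted least-squares estimator with matrix $V$, and suppose we sample from a design that is spread evenly over $k$ directions, as measured by $V$. An adversary who commits before the draw then moves the estimator $\sqrt k$ times less than one who sees the action. On the other hand, if the action set has dimension $k$, the error at the worst action can be $\sqrt k$ times the average error under the design.

These two factors cancel when both occurrences of $k$ agree. In general they do not, since an action set may have many directions while the uncertainty lies in a few. We therefore keep a separate estimator for each rank $k$ and divide each action set among them.

**Definition 4.1.** Let $A\subseteq A_t$ be nonempty and let $V_k\succ0$ for $k\in\mathcal R$. A *graded design* consists of distributions $\mu_k$ on $A$ and matrices $W_k\succeq0$ such that

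- (D1) $W_k\preceq\Sigma_{\mu_k}$ for every $k$;
- (D2) $kW_k\preceq\operatorname{tr}(V_k^{-1}W_k)\,V_k$ for every $k$;
- (D3) the matrix $M=\frac DTI+\sum_{k\in\mathcal R}kW_k$ satisfies $\|a\|_{M^{-1}}^2\le3m$ for all $a\in A$.

Condition (D1) says that $W_k$ can be measured by sampling from $\mu_k$. Condition (D2) says that $W_k$ is spread over at least $k$ directions relative to $V_k$. Condition (D3) says that these measurements together control every action. Lemma 5.2 shows that a graded design always exists, however the matrices $V_k$ are related.

The type of adversary enters the algorithm only through two numbers:
$$
\begin{array}{lll}
\text{adaptive:}&\Lambda=\ln(3T^4/\delta),& b=\Lambda\max\{S^2,\,2\min\{K,D\}\};\\[2pt]
\text{oblivious:}&\Lambda=\ln(3KT^4/\delta),& b=\Lambda S^2 .
\end{array}
$$

A base predictor has a sampling rate $p$ and a guess $\bar C$ of the corruption. Whenever it is called, it predicts $\theta$ and asks for samples with small probability.

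> **Algorithm 1: Predictor$(p,\bar C)$**
>
> Set $\sigma=2\sqrt{b/p}$ and $\kappa=\sigma\sqrt D/\bar C$. Set $V_k=I$ and $y_k=0$ for $k\in\mathcal R$. When called with a set $A$:
>
> 1. Compute a graded design for $A$ and $(V_k)$ by Lemma 5.2.
> 2. Predict $\hat\theta=M^{-1}\sum_k kW_kV_k^{-1}y_k$.
> 3. For each $k$ with $W_k\ne0$, set
> $$\tau_k=\operatorname{tr}(V_k^{-1}W_k),\qquad w_k=\min\{1,\kappa/\sqrt{\tau_k}\},\qquad h_k(a)=W_k\Sigma_{\mu_k}^+a .$$
> Submit each pair $(k,a)$ as a request, to be granted with probability
> $$q_k(a)=p\,\mu_k(a)\big(1+\|h_k(a)\|_{V_k^{-1}}^2/\tau_k\big).$$
> If $W_k=0$, set $\tau_k=0$ and $w_k=1$, and submit nothing for $k$.
> 4. If $(k,a)$ is granted and returns reward $r$, add $w_k\frac{\mu_k(a)}{q_k(a)}h_k(a)\,r$ to $y_k$.
> 5. For every $k$, add $w_kW_k$ to $V_k$, whether or not a request was granted.

By (D1),
$$
\sum_a\mu_k(a)h_k(a)a^\top=W_k,\qquad \sum_a\mu_k(a)h_k(a)h_k(a)^\top=W_k\Sigma_{\mu_k}^+W_k\preceq W_k. \tag{2}
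$$
In particular $\sum_aq_k(a)\le2p$. Note also that the designs, weights and matrices depend only on the sets with which the predictor has been called.

The main algorithm filters the actions through levels of accuracy $g_\ell=2^{-\ell}$. Let $J=\lceil\log_2T\rceil$, and let $L$ be the largest integer with
$$g_L\ge3m^2\sqrt{JbD/T}.$$
If $L\le0$ we play arbitrarily. Otherwise, for $1\le\ell\le L$ and $1\le j\le J$, set
$$
p_\ell=\frac{g_L}{2Jm\,g_\ell},\qquad C_j=12\cdot2^j\sqrt{JbT},\qquad B_j=36m^2\sqrt D\,C_j .
$$
Predictor $j$ of level $\ell$ has a *candidate bound*: its error should exceed $g_\ell$ on at most $B_j/g_\ell$ calls. It is eliminated when it disagrees too often with a more cautious predictor.

> **Algorithm 2: Layered prediction and elimination**
>
> Level $\ell$ holds one copy of Predictor$(p_\ell,C_j)$ for each $j\le J$, and counters $Z^\ell_{ij}=0$ for $i<j$. In round $t$, set $A_{t,1}=A_t$. For $\ell=1,\dots,L$:
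>
> 1. Call all predictors of level $\ell$ with $A_{t,\ell}$, obtaining $\hat\theta^1,\dots,\hat\theta^J$.
> 2. For $i<j$, increment $Z^\ell_{ij}$ if $\max_{a\in A_{t,\ell}}|\langle a,\hat\theta^i-\hat\theta^j\rangle|>2g_\ell$.
> 3. Select the smallest $i$ such that $Z^\ell_{ij}\le2B_j/g_\ell$ for all $j>i$.
> 4. Grant at most one of this level's requests, each with its stated probability. If one is granted, play its action. Let the level's predictors update. If an action was played, end the round.
> 5. Let $A_{t,\ell+1}=\{a\in A_{t,\ell}:\langle a,\hat\theta^i\rangle\ge\max_{a'\in A_{t,\ell}}\langle a',\hat\theta^i\rangle-6g_\ell\}$.
>
> If no level grants a request, play any action of $A_{t,L+1}$.

Step 4 is well defined because the requests of level $\ell$ have total probability at most $2Jmp_\ell=g_L/g_\ell\le1$. Every predictor of level $\ell$ satisfies
$$
S\le\sigma,\qquad p\bar C\ge2\Lambda\sqrt D,\qquad g_\ell\ge3mS\sqrt{D/T}. \tag{3}
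$$
Indeed, $b\ge\max\{S^2,\Lambda\}$, $p_\ell\le1$, and $p_\ell C_j\ge g_LC_1/(Jm)\ge72mb\sqrt D$.

## 5 Regret Analysis

**Theorem 5.1.** With probability at least $1-\delta$, simultaneously for all admissible $\theta$, Algorithm 2 satisfies
$$
\mathsf{Reg}(\theta)\le c\,(\ln T)^4\,\sqrt D\,\Big(\sqrt{bT\ln T}+C(\theta)\Big),
$$
where $c$ is a universal constant. It uses $\tilde O(D^2d^2(d+K))$ operations per round.

The proof has three parts. We construct graded designs, show that a predictor with $\bar C\ge C(\theta)$ meets its candidate bound, and transfer this bound to the selected predictor.

### 5.1 Constructing graded designs

As with classical optimal designs (Kiefer and Wolfowitz, 1960), we increase a log-determinant. The new step is to pass a design from rank $k/2$ to rank $k$.

**Lemma 5.2.** A graded design exists and can be computed deterministically in $O(D^2)$ iterations, each costing $O(md^3+Kd^2)$ operations.

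*Proof.* For each $k$, the pairs $(\mu_k,W_k)$ satisfying (D1) and (D2) form a convex set. Start from $W_k=0$ and uniform $\mu_k$. We maintain (D1) and (D2), and increase $\ln\det M$ as long as (D3) fails.

Let $x_k=\operatorname{tr}(M^{-1}W_k)$ and $X_k=kM^{-1/2}W_kM^{-1/2}$. Then $0\preceq X_k\preceq I$. Put $F=\frac{kT}DW_k$, so that $F\preceq T\Sigma_{\mu_k}$ and $M\succeq\frac DT(I+F)$. By (1),
$$
\operatorname{tr}X_k\le\operatorname{tr}\big((I+F)^{-1}F\big)\le\ln\det(I+F)\le D. \tag{4}
$$
In particular $x_D\le1$.

Suppose that $\|a\|^2_{M^{-1}}>3m$ for some $a\in A$. For each $k$ we define a candidate pair $(\mu_k',W_k')$ satisfying (D1) and (D2), and write $x'_k=\operatorname{tr}(M^{-1}W_k')$.

For $k=1$, let $\mu_1'$ be the point mass at $a$ and let $W_1'=3m\,aa^\top/\|a\|_{M^{-1}}^2$. Then (D1) holds, (D2) is automatic, and $x_1'=3m$.

For $k\ge2$, diagonalize $V_k^{-1/2}W_{k/2}V_k^{-1/2}=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_i=0$ for $i>d$. Set
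$$
\mu_k'=\mu_{k/2},\qquad W_k'=V_k^{1/2}\Big(\sum_i\min\{\lambda_i,\lambda_k\}u_iu_i^\top\Big)V_k^{1/2}.
$$
Since $W_k'\preceq W_{k/2}$, (D1) holds. The $k$ largest capped eigenvalues are equal, so (D2) holds. The difference $W_{k/2}-W_k'$ has rank less than $k$ and lies between $0$ and $\frac2kM$. Hence
$$x_k'\ge x_{k/2}-2 .$$

Summing over the ranks gives
$$
\sum_{k\in\mathcal R}(x_k'-x_k)\ge3m-2(m-1)-x_D\ge m+1 .
$$
So some $k$ has $x_k'-x_k\ge1$. Fix the smallest such $k$ and let $X'=kM^{-1/2}W_k'M^{-1/2}$. Then $\operatorname{tr}(X'-X_k)\ge1$.

If $k=1$, then $\operatorname{tr}(X'^2)=9m^2$. Otherwise $0\preceq X'\preceq2X_{k/2}\preceq 2I$, so $\operatorname{tr}(X'^2)\le4D$ by (4). In both cases,
$$
\operatorname{tr}\big((X'-X_k)^2\big)\le\operatorname{tr}(X'^2)+\operatorname{tr}(X_k^2)\le H:=5D+9m^2 .
$$
Replace $(\mu_k,W_k)$ by $(1-\eta)(\mu_k,W_k)+\eta(\mu_k',W_k')$ with $\eta=1/(2H)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the quantity $\ln\det M$ increases by
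$$
\ln\det\big(I+\eta(X'-X_k)\big)\ge\eta-\eta^2H=\frac1{4H}.
$$

Initially $\ln\det(\frac TDM)=0$. At all times $\frac TDM\preceq I+2T\Sigma_\nu$, where $\nu$ is proportional to $\sum_kk\mu_k$. Thus $\ln\det(\frac TDM)\le2D$ by (1). The procedure therefore stops within $8DH=O(D^2)$ iterations. Each iteration scans $A$ and performs $O(m)$ matrix operations. ∎

### 5.2 The error of a base predictor

Fix a predictor of level $\ell$, a rank $k$ and an admissible $\theta$. We drop the subscript $k$ and index by the round instead, with $V_t,y_t$ denoting values at the start of round $t$. If the level is not called in round $t$, we set $W_t=0$, $\tau_t=0$ and $w_t=1$.

Let $\mathbb E_t$ condition on the earlier rounds, the adversary's choices in round $t$, and the draws of the levels before $\ell$ in round $t$. Define
$$
z_t=y_{t+1}-y_t,\qquad \xi_t=z_t-\mathbb E_tz_t,\qquad c_t=\mathbb E_tz_t-w_tW_t\theta .
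$$
The estimation error then splits into bias and noise:
$$
V_t^{-1}y_t-\theta=V_t^{-1}(G_t+N_t),\qquad G_t=-\theta+\sum_{s<t}c_s,\qquad N_t=\sum_{s<t}\xi_s . \tag{5}
$$

**Lemma 5.3.** The following hold almost surely.

- (a) $\|c_t\|_{V_t^{-1}}\le\kappa\epsilon_t/\sqrt k$.
- (b) $\|\xi_t\|_{V_t^{-1}}\le\kappa/p$ and $\mathbb E_t[\xi_t\xi_t^\top]\preceq w_tW_t/p$.
- (c) $\sum_tw_t\tau_t\le2D$ and $V_t^{-1}-V_{t+1}^{-1}\succeq\frac12w_tV_t^{-1}W_tV_t^{-1}$.

*Proof.* Rounds with $W_t=0$ are trivial, so assume $W_t\neq0$.

(a) By (2), $c_t=w_t\sum_a\mu_t(a)h_t(a)(f_t(a)-\langle a,\theta\rangle)$. For any $u$, Cauchy–Schwarz, (2) and (D2) give
$$
|u^\top c_t|\le w_t\epsilon_t\|u\|_{W_t}\le w_t\epsilon_t\sqrt{\tau_t/k}\,\|u\|_{V_t}\le\frac{\kappa\epsilon_t}{\sqrt k}\|u\|_{V_t}.
$$

(b) If $(k,a)$ is granted and $x=\|h_t(a)\|_{V_t^{-1}}$, then
$$
\|z_t\|_{V_t^{-1}}\le\frac{w_t}{p}\cdot\frac{x}{1+x^2/\tau_t}\le\frac{w_t\sqrt{\tau_t}}{2p}\le\frac\kappa{2p}.
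$$
Centering at most doubles this bound. Since $q_t(a)\ge p\mu_t(a)$, (2) gives $\mathbb E_t[z_tz_t^\top]\preceq w_t^2W_t/p\preceq w_tW_t/p$.

(c) Let $X=w_tV_t^{-1/2}W_tV_t^{-1/2}$. As $V_t\succeq I$ and actions have norm at most one, $\operatorname{tr}X=w_t\tau_t\le1$. Hence $I-(I+X)^{-1}\succeq X/2$, which is the second claim. Also $w_t\tau_t\le2\ln\det(I+X)$. Summing gives $\sum_tw_t\tau_t\le2\ln\det V_{T+1}$, which is at most $2D$ by (D1) and (1). ∎

The next lemma shows that an error shrinks whenever it is measured. We use it for both the bias and the noise.

**Lemma 5.4.** Let $P_{t+1}=P_t+x_t$ be any sequence in $\mathbb R^d$, and let $Q_t=\sum_{s<t}w_s\|V_s^{-1}P_s\|_{W_s}^2$. Define vectors in $\mathbb R^{d+1}$ by
$$
Y_t=\big(V_t^{-1/2}P_t,\sqrt{Q_t/2}\big),\qquad\tilde Y_t=\big(V_{t+1}^{-1/2}P_t,\sqrt{Q_{t+1}/2}\big).
$$
Then $\|\tilde Y_t\|\le\|Y_t\|$ and $Y_{t+1}=\tilde Y_t+(V_{t+1}^{-1/2}x_t,0)$. Consequently,
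$$
\sqrt{Q_{T+1}/2}\le\|P_1\|+\sum_{t=1}^T\|x_t\|_{V_t^{-1}} .
$$

*Proof.* The norm inequality is the second claim of Lemma 5.3(c), evaluated at $P_t$. The recursion holds by definition. The last bound follows from the triangle inequality, $V_1=I$ and $V_{t+1}\succeq V_t$. ∎

We prove the following concentration result in Appendix A.

**Lemma 5.5.** There is an event $\mathcal G$ of probability at least $1-\delta$, not depending on $\theta$, on which the following hold.

- (i) Each level $\ell$ grants at most $2Tg_L/g_\ell+\Lambda$ requests.
- (ii) For each level, predictor and rank there are numbers $n_t\ge0$ with $\sum_tw_tn_t^2\le2\sigma^2D$ such that, in every call,
$$
|k\,v^\top W_tV_t^{-1}N_t|\le\sqrt k\,\|v\|_{W_t}\,n_t\qquad\text{for all }v=M_t^{-1}a,\ a\in A_{t,\ell}.
$$

**Lemma 5.6 (Candidate bounds).** On $\mathcal G$, if $C_j\ge C(\theta)$, then predictor $j$ of level $\ell$ has $\max_{a\in A_{t,\ell}}|\langle a,\hat\theta-\theta\rangle|>g_\ell$ on at most $B_j/g_\ell$ calls.

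*Proof.* For a fixed rank $k$, let $e_t=\sqrt k\,\|V_t^{-1}G_t\|_{W_t}$. Lemma 5.4 with $P_t=G_t$, Lemma 5.3(a) and (3) give
$$
\Big(\sum_tw_te_t^2\Big)^{1/2}\le\sqrt2\big(\sqrt k\,S+\kappa C(\theta)\big)\le2\sqrt2\,\sigma\sqrt D .
$$
This is where the two factors of $\sqrt k$ cancel. By Minkowski's inequality, $E_t=e_t+n_t$ satisfies
$$\sum_tw_tE_t^2\le18\sigma^2D .$$

Let $\varepsilon=g_\ell/(3m)$. At most $18\sigma^2D/\varepsilon^2$ rounds have $w_t=1$ and $E_t>\varepsilon$. When $w_t<1$ we have $1/w_t=w_t\tau_t/\kappa^2$. Cauchy–Schwarz and Lemma 5.3(c) therefore give
$$
\sum_{t:\,w_t<1}E_t\le\sqrt{18\sigma^2D}\,\sqrt{2D/\kappa^2}=6\sqrt D\,C_j .
$$
It follows that
$$
\#\{t:E_t>\varepsilon\}\le\frac{18\sigma^2D}{\varepsilon^2}+\frac{6\sqrt D\,C_j}{\varepsilon}. \tag{6}
$$

Now fix a call and index by the rank again. Let $a\in A_{t,\ell}$ and $v=M^{-1}a$. By (5),
$$
\langle a,\hat\theta-\theta\rangle=-\frac DTv^\top\theta+\sum_kk\,v^\top W_kV_k^{-1}(G_k+N_k).
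$$
The $k$-th summand is at most $\sqrt k\|v\|_{W_k}E_k$ in absolute value. By (D3),
$$\frac DT\|v\|^2+\sum_kk\|v\|_{W_k}^2=\|a\|^2_{M^{-1}}\le3m .$$
Another application of Cauchy–Schwarz yields
$$
\langle a,\hat\theta-\theta\rangle^2\le3m\Big(\frac{DS^2}T+\sum_kE_k^2\Big).
$$
If every $E_k\le\varepsilon$, then by (3) the right side is at most $3m(m+1)\varepsilon^2\le g_\ell^2$. Summing (6) over the $m$ ranks, the number of remaining calls is at most
$$
\frac1{g_\ell}\Big(\frac{648\,m^3bD}{p_\ell g_\ell}+18m^2\sqrt D\,C_j\Big).
$$
The first term in parentheses equals $1296Jm^4bD/g_L$. This is at most $432m^2\sqrt{JbDT}=18m^2\sqrt D\,C_1$, so the total is at most $B_j/g_\ell$. ∎

### 5.3 From prediction to regret

Let $\star$ be the smallest $j$ with $C_j\ge C(\theta)$. It exists because $C(\theta)\le2T\le C_J$. Say that a call of level $\ell$ is *accurate* if the selected prediction has error at most $3g_\ell$ on all of $A_{t,\ell}$.

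**Lemma 5.7 (Elimination).** On $\mathcal G$, level $\ell$ has at most $2JB_\star/g_\ell$ inaccurate calls.

*Proof.* If two predictions differ by more than $2g_\ell$, one of them has error above $g_\ell$. Lemma 5.6 thus gives $Z^\ell_{\star j}\le(B_\star+B_j)/g_\ell\le2B_j/g_\ell$ for all $j>\star$ at all times. So the selected index never exceeds $\star$.

In an inaccurate call, either predictor $\star$ has error above $g_\ell$, or some $i<\star$ is selected and $Z^\ell_{i\star}$ is incremented. The first case occurs at most $B_\star/g_\ell$ times. For each $i$, the second occurs at most $2B_\star/g_\ell$ times, because $i$ passes the test after the increment. ∎

*Proof of Theorem 5.1.* The regret is at most $2T$. This proves the bound when $D>T$, so assume $D\le T$ and hence $m=O(\ln T)$. If $L\le0$, then $2T\le12m^2\sqrt{JbDT}$ and the bound again holds. Otherwise $L,J=O(\ln T)$ and $\Lambda\le b\le T$. We work on $\mathcal G$.

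Suppose that $A_{t,\ell}$ contains an optimal action for $\theta$ and that the call of level $\ell$ is accurate. Step 5 then keeps that action, and every action it keeps has regret at most $12g_\ell$. By induction, if all levels before $\ell$ are accurate in round $t$, every action of $A_{t,\ell}$ has regret at most $24g_\ell$. For $\ell=1$ this is trivial.

The played action belongs to $A_{t,\ell}$ for every level $\ell$ that is called. There are three kinds of rounds.

1. Some call is inaccurate. If $\ell$ is the first such level, the round costs at most $24g_\ell$. By Lemma 5.7 these rounds cost at most $48LJB_\star$ in total.
2. All calls are accurate and level $\ell$ grants a request. The round costs at most $24g_\ell$. By Lemma 5.5(i) these rounds cost at most $48LTg_L+24\Lambda$ in total.
3. All calls are accurate and no request is granted. The round costs at most $12g_L$.

Therefore
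$$
\mathsf{Reg}(\theta)\le48LJB_\star+60LTg_L+24\Lambda .
$$
The regret bound follows from $Tg_L\le6m^2\sqrt{JbDT}$ and $C_\star\le\max\{24\sqrt{JbT},\,2C(\theta)\}$. It holds for all admissible $\theta$ at once because $\mathcal G$ does not depend on $\theta$.

Each round computes at most $LJ$ graded designs. Up to logarithmic factors, this dominates the running time. ∎

## 6 Example Applications

The table summarizes this section for $S=1$, omitting powers of $\ln(T/\delta)$. All four bounds are attained in polynomial time without knowledge of $C$.

| Rewards | Adaptive adversary | Oblivious adversary |
|---|---|---|
| Linear | $\sqrt{dT\min\{d,K\}}+\sqrt d\,C$ | $\sqrt{dT\ln K}+\sqrt d\,C$ |
| Kernel | $\sqrt{\gamma_TT\min\{\gamma_T,K\}}+\sqrt{\gamma_T}\,C$ | $\sqrt{\gamma_TT\ln K}+\sqrt{\gamma_T}\,C$ |

### 6.1 Linear Contextual Bandits

The first row is Theorem 5.1 with $D\le2d\ln(1+T)$. The cost per round is $\tilde O(d^5+Kd^4)$. Against an adaptive adversary, the bound $\tilde O(d\sqrt T+\sqrt d\,C)$ also holds for $S=\sqrt d$, which is the normalization of Liu et al. (2024).

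The coefficient of $C$ cannot be improved beyond logarithms. The construction below is due to Du et al. (2020) and Lattimore et al. (2020), and we include it for completeness.

**Proposition 6.1.** Let $d\ge16\ln(2T)$ and $C\ge0$. For every algorithm there is an oblivious instance with $K=2T$, $\|\theta\|\le1$ and $C(\theta)\le C$ on which
$$
\mathbb E\,\mathsf{Reg}(\theta)\ge\frac14\min\Big\{T,\ \frac C2\sqrt{\frac d{\ln(2T)}}\Big\}.
$$

*Proof.* Let $\omega=2\sqrt{\ln(K)/d}\le1/2$. Hoeffding's inequality and a union bound, applied to random sign vectors, give unit vectors $u_1,\dots,u_K$ with $|\langle u_i,u_j\rangle|\le\omega$ for $i\neq j$. Offer these in every round.

Let $\Delta=\min\{1,C/(\omega T)\}$, draw $i$ uniformly, and set $\theta=\Delta u_i$. Action $u_i$ pays $\Delta$ and all others pay $0$, so $C(\theta)\le T\Delta\omega\le C$. The learner sees only zeros until it plays $u_i$. Hence it never plays $u_i$ with probability at least $1/2$, and in that case its regret is at least $T\Delta/2$. ∎

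Without corruption, the regret is $\Omega(\sqrt{dT})$ already for $d\le T$ orthogonal actions (Auer et al., 2002). So for $16\ln(2T)\le d\le T$, $K=2T$ and an oblivious adversary, the minimax regret is
$$\tilde\Theta\big(\min\{T,\ \sqrt d\,(\sqrt T+C)\}\big).$$
When $K$ is unrestricted, the $\Omega(d\sqrt T)$ bound of Dani et al. (2008) shows in the same way that $d\sqrt T+\sqrt d\,C$ is optimal.

### 6.2 Kernel Contextual Bandits

Let the actions be context–action pairs $x$ with features $\phi(x)$ in the unit ball of a reproducing kernel Hilbert space. The learner can evaluate the kernel, and $\theta$ is an element of the space. Suppose the learner knows $\gamma_T\ge1$ such that
$$
\tfrac12\ln\det\big(I+[\langle\phi(x_i),\phi(x_j)\rangle]_{i,j\le T}\big)\le\gamma_T\quad\text{for all }x_1,\dots,x_T .
$$

**Corollary 6.2.** In this setting Theorem 5.1 holds with some $D\le12\gamma_T$, and the running time is polynomial in $K$ and $T$.

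*Proof.* Apply Gram–Schmidt to the features as they arrive. This needs only kernel evaluations and embeds the actions isometrically in $\mathbb R^{KT}$. Replace $\theta$ by its projection on their span. The projection may depend on the whole run, which is allowed because Theorem 5.1 holds for all $\theta$ simultaneously.

It remains to verify (1). Let $F_0=I$ and $F_i=F_{i-1}+u_iu_i^\top$, where $u_i$ maximizes $\|a\|_{F_{i-1}^{-1}}$ over $\bigcup_tA_t$. Every action $a$ satisfies
$$T\|a\|_{F_T^{-1}}^2\le\sum_{i\le T}\|u_i\|_{F_{i-1}^{-1}}^2\le2\ln\det F_T .$$
By monotonicity and concavity of $\ln\det$,
$$
\ln\det(I+T\Sigma_\nu)\le\ln\det F_T+T\operatorname{tr}(F_T^{-1}\Sigma_\nu)\le3\ln\det F_T\le6\gamma_T .
$$
Take $D$ to be the least power of two that is at least $6\gamma_T$. ∎

### 6.3 Misspecified Rewards

Theorem 5.1 does not assume that a true parameter exists. For arbitrary mean rewards $f_t$, the regret against the best action of each round is at most $\mathsf{Reg}(\theta)+2C(\theta)$. Thus, with probability at least $1-\delta$,
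$$
\sum_{t=1}^T\Big(\max_{a\in A_t}f_t(a)-f_t(a_t)\Big)=\tilde O\Big(\sqrt{bDT}+\sqrt D\inf_{\theta\text{ admissible}}C(\theta)\Big).
$$
This replaces the root mean square of the errors $\epsilon_t$ in Foster et al. (2020), and their maximum in Takemura et al. (2021), by their arithmetic mean.

## 7 Conclusions

Graded designs give a polynomial-time learner the optimal corruption coefficient for arbitrary action sets, in finite or infinite dimension. An elimination test on candidate bounds removes the need to know the corruption level.

Some limitations remain. The action sets must be listed explicitly, and we have not optimized logarithmic factors. The $\ln K$ bounds require both the action sets and the corruption to be oblivious. Finally, optimality is in the worst case over feature maps, with sufficiently many actions. A smaller coefficient may be attainable efficiently for a particular kernel or for very few actions.

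## Appendix A Proof of Lemma 5.5

**Number of requests.** Given the past, level $\ell$ grants a request in a round with probability at most $g_L/g_\ell$. Its total number $U$ of granted requests therefore satisfies $\mathbb Ee^U\le\exp((e-1)Tg_L/g_\ell)$. By Markov's inequality, (i) fails at this level with probability at most $e^{-\Lambda}$.

For (ii), fix a level, a predictor and a rank $k$. We apply Lemma B.1 with $\rho=\kappa/p$. By (3),
$$
\rho^2\Lambda=\frac{4bD\Lambda}{p^3\bar C^2}\le\frac b{\Lambda p}. \tag{7}
$$

**Adaptive adversary.** Take $n_t=\sqrt k\,\|V_t^{-1}N_t\|_{W_t}$. The inequality required in each call is then Cauchy–Schwarz.

By (D2), a nonzero $W_t$ has rank at least $k$. By (D1), its rank is at most $K$. So if $k>K$, all $n_t$ vanish. We may therefore assume $k\le\min\{K,D\}$, which gives $b\ge2k\Lambda$.

Use Lemma 5.4 with $P_t=N_t$. The vector $\tilde Y_t$ is determined before the level's draw in round $t$, and $\zeta_t=(V_{t+1}^{-1/2}\xi_t,0)$ has conditional mean zero. By Lemma 5.3(b) and (c), $\|\zeta_t\|\le\rho$ and
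$$
\sum_t\mathbb E_t\|\zeta_t\|^2\le\frac1p\sum_tw_t\tau_t\le\frac{2D}p\le\Gamma:=\frac{bD}{k\Lambda p}.
$$
Since $k\le D$, (7) gives $\rho^2\Lambda\le\Gamma$. By Lemma B.1, with probability at least $1-2e^{-\Lambda}$,
$$
\sum_tw_tn_t^2=kQ_{T+1}\le2k\|Y_{T+1}\|^2\le8k\Gamma\Lambda=2\sigma^2D .
$$

**Oblivious adversary.** Take $n_t=\sigma\sqrt{\tau_t}$. Lemma 5.3(c) gives $\sum_tw_tn_t^2\le2\sigma^2D$.

Realize the process by giving each pair of a round and a level its own independent random seed and its own independent table of rewards. The table is used only if that level grants a request in that round. This does not change the law of the run.

Condition on all seeds and tables of the levels before $\ell$. These determine the rounds in which level $\ell$ is called and the sets $A_{t,\ell}$. They therefore determine all designs, weights and matrices of level $\ell$. Under this conditioning the $\xi_t$ are independent and centered, and Lemma 5.3(b) still holds.

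Fix a call $t$ and an action $a\in A_{t,\ell}$. Let $v=M_t^{-1}a$ and $u=kV_t^{-1}W_tv$, both of which are now deterministic. Condition (D2) implies $W_tV_t^{-1}W_t\preceq(\tau_t/k)W_t$, so
$$
\|u\|_{V_t}\le\sqrt{k\tau_t}\,\|v\|_{W_t}.
$$
If $u=0$ there is nothing to prove. Otherwise let $\zeta_s=u^\top\xi_s/\|u\|_{V_t}$ for $s<t$. Since $V_s\preceq V_t$, Lemma 5.3(b) gives $|\zeta_s|\le\rho$ and
$$
\sum_{s<t}\mathbb E\zeta_s^2\le\frac{u^\top(V_t-I)u}{p\,\|u\|_{V_t}^2}\le\frac1p\le\Gamma:=\frac b{\Lambda p}.
$$
Apply Lemma B.1 to the partial sums of the $\zeta_s$, using (7). With probability at least $1-2e^{-\Lambda}$,
$$
|k\,v^\top W_tV_t^{-1}N_t|=|u^\top N_t|\le\sigma\|u\|_{V_t}\le\sqrt k\,\|v\|_{W_t}\,n_t .
$$
There are at most $TK$ pairs $(t,a)$.

**Union bound.** When $L\ge1$, each of $L,J,m$ is at most $T$. The total failure probability is thus at most $3T^4e^{-\Lambda}$ in the adaptive case and $3KT^4e^{-\Lambda}$ in the oblivious case. Both equal $\delta$. None of these events involves $\theta$. ∎

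## Appendix B Ancillary Technical Lemma

The following inequality uses the argument of Pinelis (1994), with a contraction allowed between steps.

**Lemma B.1.** Let $(\mathcal F_t)$ be a filtration, and let $Y_1=0$ and $Y_{t+1}=\tilde Y_t+\zeta_t$ for $t\le n$ be vectors in a Euclidean space. Suppose that, almost surely:

- $\tilde Y_t$ is $\mathcal F_t$-measurable and $\|\tilde Y_t\|\le\|Y_t\|$;
- $\zeta_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\|\zeta_t\|\le\rho$;
- $\sum_t\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le\Gamma$, for a constant $\Gamma\ge\rho^2\Lambda>0$.

Then $\|Y_{n+1}\|\le2\sqrt{\Gamma\Lambda}$ with probability at least $1-2e^{-\Lambda}$.

*Proof.* The function $\varphi(y)=\cosh\|y\|$ is smooth. The eigenvalues of its Hessian are $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, both at most $\varphi(y)$. Also $\varphi(y+\zeta)\le e^{\|\zeta\|}\varphi(y)$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula gives, for $\|\zeta\|\le1$,
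$$
\varphi(y+\zeta)\le\varphi(y)+\langle\nabla\varphi(y),\zeta\rangle+\varphi(y)\|\zeta\|^2 .
$$
Let $\lambda=\sqrt{\Lambda/\Gamma}$, so that $\lambda\rho\le1$. Using $\varphi(\lambda\tilde Y_t)\le\varphi(\lambda Y_t)$, we get
$$
\mathbb E[\varphi(\lambda Y_{t+1})\mid\mathcal F_t]\le\varphi(\lambda Y_t)\exp\big(\lambda^2\,\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\big).
$$
Hence $\varphi(\lambda Y_t)\exp(-\lambda^2\sum_{s<t}\mathbb E[\|\zeta_s\|^2\mid\mathcal F_s])$ is a supermartingale starting at $1$, and $\mathbb E\varphi(\lambda Y_{n+1})\le e^{\Lambda}$. If $\|Y_{n+1}\|>2\sqrt{\Gamma\Lambda}$, then $\varphi(\lambda Y_{n+1})\ge e^{2\Lambda}/2$. Markov's inequality completes the proof. ∎
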